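# The Error Exponent of Typical Irregular LDPC Codes Transmitted over the BEC near the ML Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-likelihood (ML) decoding of irregular LDPC codes over the binary erasure channel (BEC) is analyzed. For bounded-degree ensembles that satisfy stability and nondegeneracy conditions, the exact error exponent of a typical expurgated code is determined on an interval of erasure probabilities just below the ML threshold. The same formula gives the correct-decoding exponent just above the threshold. If the ensemble is not regular and its variable degrees are at least three, the typical error exponent strictly exceeds that of the ensemble average, even after codes with stopping sets of small linear size are removed.

## I. Introduction

The average error probability of an ensemble of low-density parity-check (LDPC) codes [1] is dominated by codes with small stopping sets. Once these are removed, the error probability decays exponentially on sufficiently good channels. Burshtein and Miller [2] derived lower bounds on the exponent for regular and irregular ensembles. Upper bounds that hold with some confidence level were obtained by Barak and Burshtein [3] for ML decoding, and by Goldenberg and Burshtein [4] for iterative decoding of regular codes on the BEC. The latter paper asks for an extension to irregular ensembles, and for bounds that meet.

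The ML threshold on the BEC is well understood [5], [6]. It is governed by the *core*, the largest stopping set among the erased bits. Decoding must fail when the core has more variables than checks. Mora and Rivoire [7] used this criterion and the nonrigorous cavity method to predict ML exponents, distinguishing typical codes from the ensemble average. We are not aware of a rigorous determination of the typical exponent of an irregular ensemble.

In this paper we answer both questions of [4] for ML decoding near its threshold, under Condition (A) below. The bounds coincide, and their confidence level tends to one. The interval on which this is proved is not explicit, and the iterative decoding exponent is not determined.

The approach of [4] shows that a typical code behaves like the ensemble average. We prove that, for irregular ensembles with variable degrees at least three, this is false even at the level of exponents. We therefore tilt the erasure pattern while leaving the distribution of the code unchanged. The main step is a bound on the rank of the core that survives every sufficiently weak tilt.

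Section II contains notation and preliminary estimates. Section III states and proves the main results. Section IV gives numerical examples, and Section V concludes the paper.

## II. Preliminaries

### A. Notation

- Logarithms are natural. The letters $c,C$ denote positive constants independent of the block length $N$.
- "W.h.p." means with probability tending to one as $N\to\infty$.
- Edges are counted with multiplicity. The *weight* of a set of nodes on one side of a bipartite graph is its number of edges. Sets are identified with binary vectors.

### B. LDPC Code Ensembles

Let $L(x)=\sum L_ix^i$ and $R(x)=\sum R_jx^j$ be the variable and check degree distributions, with rational coefficients and degrees in $[2,D]$. Put
$$l=L'(1),\qquad r=R'(1),\qquad \lambda=L'/l,\qquad \rho=R'/r .$$
The graph $G$ is a uniform matching of the $lN$ variable sockets to the $lN$ check sockets. The expurgated ensemble $\mathcal C^\gamma$ consists of the graphs with no nonempty stopping set of size at most $\gamma N$.

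Let $\mathcal E$ be the set of erased variables, and let $\mathbf P_\delta$ be the law of $(G,\mathcal E)$ at erasure probability $\delta$. Let $k$ be the dimension of the space of codewords contained in $\mathcal E$. The ML failure probability of $G$ is
$$P_e^G=\mathbf P_\delta(k\ge1\mid G).$$

A *switching* exchanges the check sockets of two edges. A *move* is a switching or a change in the erasure state of one variable. By Azuma's inequality, a function that changes by $O(1)$ under a move is within $\epsilon N$ of its mean with probability $1-e^{-cN}$.

For a set $T$ of checks, define
$$\operatorname{val}(T)=\#\{v\in\mathcal E:\text{all edges of }v\text{ end in }T\}-|T|,\qquad \operatorname{def}=\max_T\operatorname{val}(T).$$
Then $\operatorname{def}\le k$. By Hall's theorem, $|\mathcal E|-\operatorname{def}$ is the size of a maximum matching of $\mathcal E$ into the checks.

Let $S_t$ be the set of variables still erased after $t$ parallel rounds of iterative decoding, and let $S=\bigcap_t S_t$ be the core. Their sets of neighboring checks are $\Gamma_t$ and $\Gamma$. Write $a=|S|$ and $s=|\Gamma|$, and let $n$ be the number of core edges.

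The *frame* consists of $\mathcal E$, $S$ and all edges outside the core. Rematching the core sockets does not change the frame. Hence, under $\mathbf P_\delta$, the core is uniformly matched given the frame.

The density evolution fixed points and the potential [5], [8] are given by
$$x=\delta\lambda(y),\qquad y=1-\rho(1-x),\tag{1}$$
$$U_\delta(y)=\delta L(y)+lx(1-y)-\frac lr\bigl(1-R(1-x)\bigr),\qquad x=\delta\lambda(y).\tag{2}$$
We assume the following throughout.

**Condition (A).** We have $\lambda'(0)\rho'(1)<1$. Moreover, for some $\delta^*\in(0,1)$, the largest solution $(x^*,y^*)$ of (1) is positive and satisfies
$$\kappa:=\delta^*\lambda'(y^*)\rho'(1-x^*)<1,\qquad U_{\delta^*}(y^*)=0,\qquad U_{\delta^*}<0\ \text{ on }(0,y^*).$$

Since $U_\delta'(y)=l\delta\lambda'(y)[1-y-\rho(1-x)]$, it follows that $U_{\delta^*}\le0$ on $[0,1]$. For $\delta$ near $\delta^*$, the largest solution $(x_\delta,y_\delta)$ of (1) is stable and depends smoothly on $\delta$. The function $u(\delta)=U_\delta(y_\delta)$ satisfies
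$$u(\delta^*)=0,\qquad u'(\delta^*)=L(y^*)>0.\tag{3}$$
For small $\gamma$, the probability of $\mathcal C^\gamma$ is bounded away from zero, and it tends to one if $L_2=0$ [2], [9].

### C. Three Estimates

The following lemmas are proved in Appendices A and B. The first two are versions of standard results [8], [9].

**Lemma 1.** Let $\delta$ be near $\delta^*$ and let $\epsilon>0$. For every sufficiently large fixed $t$, the following hold with $\mathbf P_\delta$-probability $1-e^{-cN}$.

- $|S_t\setminus S|\le\epsilon N$.
- The number of core variables of degree $i$ is within $\epsilon N$ of $N\delta L_iy_\delta^i$.
- The number of checks of core degree $j\ge2$ is within $\epsilon N$ of $N(l/r)x_\delta^jR^{(j)}(1-x_\delta)/j!$.

In particular, $(a-s)/N$ concentrates at $u(\delta)$, and $n/N$ at $lx_\delta y_\delta$.

**Lemma 2.** Consider a uniformly matched bipartite graph with $n$ edges and degrees in $[2,D]$. Suppose that at most $\beta_1n$ edges meet left nodes of degree two, and that the right degrees satisfy $\sum d(d-1)\le\beta_2n$, where $\beta_1,\beta_2>0$. Declare $m$ fixed right nodes exempt. Call a set of left nodes *closed* if no nonexempt right node has exactly one edge to it. For $1\le w\le\min(\beta_1,\beta_2,1/2)\,n$, the expected number of closed sets of weight $w$ is at most
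$$3\sqrt w\,(\beta_1\beta_2)^{w/2}\exp\bigl(C(w+m)\sqrt{w/n}\bigr),\qquad C=C(\beta_1,\beta_2,D).$$

Applying Lemma 2 to $G$ gives a constant $\gamma_0>0$ such that, for every $\gamma>0$,
$$\Pr(G\in\mathcal C^\gamma\setminus\mathcal C^{\gamma_0})\to0.\tag{4}$$

**Lemma 3.** For every $\epsilon>0$ and all sufficiently small $\epsilon'>0$, the following hold with $\mathbf P_{\delta^*}$-probability $1-e^{-cN}$.

- $\operatorname{def}\le\epsilon'N$.
- Every subset of $\mathcal E$ that violates at most $\epsilon'N$ parity checks has weight at most $\epsilon n$ or at least $(1/2-\epsilon)n$.

## III. Error Exponent for the BEC

### A. Main Results

Let $q=e^\theta$. For $x_1,\dots,x_j\in[0,1]$, put $A=\prod(1+(q-1)x_i)$ and $B=\prod(1-x_i)$, and define
$$f_q(x_1,\dots,x_j)=\frac{A-B}{A+(q-1)B},\qquad z_q(x_1,\dots,x_j)=\frac{A+(q-1)B}{q}.$$
On the random computation tree of the ensemble, let each variable and each check send, respectively,
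$$\mathsf x=\delta\prod_i\mathsf y_i,\qquad \mathsf y=f_q(\mathsf x_1,\mathsf x_2,\dots),\tag{5}$$
where the arguments are the messages of its children. The numbers of children have generating functions $\lambda$ and $\rho$.

These maps are increasing, so the iteration started from $\mathsf y\equiv1$ decreases to a limit. Let all the $\mathsf x$'s and $\mathsf y$'s below be independent copies of the limits, and independently let $I\sim L$ and $I'\sim R$. Define
$$\Lambda_\delta(\theta)=\mathbb E\ln\Bigl(1+(q-1)\delta\prod_{i=1}^I\mathsf y_i\Bigr)+\frac lr\,\mathbb E\ln z_q(\mathsf x_1,\dots,\mathsf x_{I'})-l\,\mathbb E\ln\bigl(1+(q-1)\mathsf x\mathsf y\bigr).\tag{6}$$

**Theorem 1.** Assume (A). There are $\theta_0,\Delta>0$ such that, for $0<|\delta-\delta^*|<\Delta$, the number
$$E(\delta)=-\min_{|\theta|\le\theta_0}\Lambda_\delta(\theta)$$
is positive and has the following property. If $\delta<\delta^*$, then for all $\gamma,\zeta>0$,
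$$\Pr\Bigl(G\in\mathcal C^\gamma,\ \Bigl|-\frac1N\ln P_e^G-E(\delta)\Bigr|>\zeta\Bigr)\to0 .$$
If $\delta>\delta^*$, the same holds with $1-P_e^G$ in place of $P_e^G$.

**Theorem 2.** Assume also that $L_2=0$ and that $L$ and $R$ are not both monomials. There is $\gamma_1>0$ such that, for all $0<\gamma\le\gamma_1$ and $\delta\in(\delta^*-\Delta,\delta^*)$,
$$\limsup_{N\to\infty}-\frac1N\ln\mathbb E\bigl[P_e^G\mid G\in\mathcal C^\gamma\bigr]<E(\delta).$$

We will use the following properties of (5), proved in Appendix C.

**Lemma 4.** The following hold for $(\delta,\theta)$ near $(\delta^*,0)$.

1. Start (5) at depth $t$ from i.i.d. $\{0,1\}$-valued check messages, independent of the tree above them, whose mean is near $y^*$. As $t\to\infty$, the output converges in $L^1$ to the limit obtained from $\mathsf y\equiv1$.
2. This limit is Lipschitz in $(\delta,\theta)$ in the $L^1$ norm.
3. $\Lambda_\delta$ is continuously differentiable. Its derivative is obtained by differentiating (6) with the laws of the messages held fixed.

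### B. Smooth Changes of Measure

Call a law $\nu$ of $(G,\mathcal E)$ *$\eta$-smooth* if $\ln(d\nu/d\mathbf P_{\delta^*})$ changes by at most $\eta$ under a move. Such a law has three properties.

- **(S1)** $d\nu/d\mathbf P_{\delta^*}\le e^{\eta(l+1)N}$, since any two configurations are at most $(l+1)N$ moves apart.
- **(S2)** Given the frame and some core edges, $w$ further prescribed core edges are present with probability at most $e^{\eta w}$ times the uniform value. Indeed, a switching shows that the probabilities of any two available partners of a socket differ by a factor of at most $e^\eta$.
- **(S3)** Given $G$ and the states of any other variables, a variable is erased with probability in $[\delta_-,\delta_+]$, where $\delta_\pm=\delta^*\pm O(\eta)$.

Suppose the degree counts of the core are close to those of Lemma 1 at $\delta^*$. Then Lemma 2 applies to the core in both directions. The product $\beta_1\beta_2$ can be taken close to $\kappa$ for sets of checks, and close to $\delta^*\lambda'(0)\rho'(1)$ for sets of variables. Both numbers are below one. By (S2), there is therefore $\epsilon_0\in(0,1/2)$ such that, for small $\eta$ and on either side of the core,
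$$\nu\bigl(\text{some closed set has weight in }[w_0,\epsilon_0n]\bigm|\text{frame}\bigr)\le Ce^{-cw_0}\quad\text{if }m^2\le cw_0n.\tag{7}$$

We now fix constants in the following order.

1. Choose $\epsilon_1$ so that any $2\epsilon_1N$ checks of such a core have weight at most $\epsilon_0n$.
2. By Lemma 1, choose $t_0$ so that $|\Gamma_{t_0}\setminus\Gamma|\le\epsilon_1N/2$ with $\mathbf P_{\delta^*}$-probability $1-e^{-cN}$. Let $K\ge1$ bound the number of checks that enter or leave $\Gamma_{t_0}$ under a move.
3. Choose $\epsilon<\min(\epsilon_0/40,\gamma_0/l)$.
4. Choose $\epsilon'<\epsilon_1/(2K)$, sufficiently small in terms of the ensemble and $\epsilon$.

Let $\mathcal G$ be the event that the conclusions of Lemma 3 hold, the degree counts of the core are within $\epsilon'N$ of their values at $\delta^*$, and
$$|a-s|\le\epsilon'N,\qquad |\Gamma_{t_0}\setminus\Gamma|\le\epsilon_1N/2 .$$
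By (S1), there are $\eta_0,c_1>0$ such that every $\eta_0$-smooth law satisfies
$$\nu(\mathcal G^c)\le e^{-c_1N}.\tag{8}$$
We decrease $\eta_0$ below when necessary.

### C. The Rank of the Core

Let $\mathcal F$ be the event that $\mathcal E$ contains a codeword of weight at least $n/3$. The next result says that each surplus check in the core reduces the probability of $\mathcal F$ by a fixed factor.

**Proposition 1.** There is $c_0>0$ such that, for every $\zeta\in(0,l]$ and all large $N$, every $\eta_0$-smooth law satisfies
$$\nu(\mathcal F,\ s-a\ge\zeta N)\le e^{-c_0\zeta N}.$$

*Proof.* By (8), we may condition on a frame whose degree counts are as in $\mathcal G$ and for which $\zeta N\le s-a\le\epsilon'N$. Let $J$ be an independent uniform set of $m=\lfloor\zeta N/2\rfloor$ core checks. Let $H_J$ be the parity-check matrix of the core with these rows deleted, and let $k_J$ be its nullity.

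*Step 1: restoring the checks in $J$.* A codeword of weight at least $n/3$ has an edge carrying a one at $cN$ or more core checks. It also has an edge carrying a zero at every check of core degree three. There are at least $cN$ of these, since (1) has no positive solution if all checks have degree two.

Thus, for some $c_2>0$, with probability at least $1/2$ over $J$ the codeword is *balanced*: it has at least $c_2m$ edges of each value at $J$.

Now condition on $J$ and on the edges not incident to $J$. These determine $\ker H_J$ and which of its words are balanced. Fix a balanced word and match the remaining sockets uniformly, one check at a time. For each of the first $\lfloor c_2m/(2D)\rfloor$ checks, the last socket takes either value with probability at least $c_2/(2D)$.

The word therefore satisfies all of $J$ with probability at most $e^{-2bm}$, where $b>0$ depends only on the ensemble. By (S2) and a union bound,
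$$\nu(\mathcal F\mid\text{frame})\le2\Pr(k_J\ge bm\mid\text{frame})+2\cdot2^{bm}e^{(\eta_0D-2b)m}.\tag{9}$$

*Step 2: bounding $k_J$.* Fix $J$. Let $\mathcal B$ be the event that at least one of the following occurs:

- $\mathcal G$ fails;
- a word of $\ker H_J$ has weight in $[bm/2,\epsilon_0n]$;
- a vector in the left kernel of $H_J$ has weight in $[m,\epsilon_0n]$.

A word of $\ker H_J$ is closed when $J$ is exempt, and a left-kernel vector is a closed set of core checks. Since $\epsilon'$ is small, (7) and (8) show that $\mathcal B$ has probability at most $e^{-cm}$ after averaging over the frame.

Consider a configuration outside $\mathcal B$ with $k_J\ge3bm/4$. Choose two core edges $(v,\alpha)$ and $(v',\alpha')$ independently and uniformly, and switch them. This adds
$$(e_\alpha+e_{\alpha'})(e_v+e_{v'})^T$$
to $H_J$, where $e_\alpha=0$ for $\alpha\in J$. The nullity can increase only if $e_v+e_{v'}$ is in the row space. It decreases by one if this vector is outside the row space and $e_\alpha+e_{\alpha'}$ is outside the column space.

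We first show that the row space condition is unlikely. Every word of $\ker H_J$ violates at most $m\le\epsilon'N$ checks. It is therefore either *light*, of weight at most $\epsilon n$, or of weight at least $(1/2-\epsilon)n$. Hence the light words form a subspace. Its dimension is less than $bm/2$, since a space of dimension $j$ contains a vector with at least $j$ ones. So light words make up at most a fraction $2^{-bm/4}$ of the kernel.

For a uniform $X\in\ker H_J$, put $\chi=1-2\operatorname{weight}(X)/n$. Then $\mathbb E\chi\ge0$, and $\chi\le2\epsilon$ unless $X$ is light. Orthogonality of characters gives
$$\Pr(e_v+e_{v'}\text{ is in the row space})=\mathbb E\chi^2\le\mathbb E|\chi|\le2\,\mathbb E\chi^+\le5\epsilon.\tag{10}$$

Next, the left kernel has dimension at least $s-a-m\ge m$. We claim that it contains a vector of weight between $\epsilon_0n/2$ and $(1-\epsilon_0/2)n$. Otherwise, its vectors of weight below $\epsilon_0n/2$ would form a subspace of codimension at most one. One of them would have weight at least $2(m-1)\ge m$, which is excluded outside $\mathcal B$.

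This vector takes different values at $\alpha$ and $\alpha'$ with probability at least $3\epsilon_0/4$. In that case $e_\alpha+e_{\alpha'}$ is outside the column space. Together with (10), this shows that the switching lowers $k_J$ with probability at least $\epsilon_0/2$ and raises it with probability at most $5\epsilon$.

Let $p_j$ be the conditional probability of $\{k_J=j\}\setminus\mathcal B$, and let $p_{\mathcal B}$ be that of $\mathcal B$. The switching kernel is symmetric, so smoothness gives
$$\frac{\epsilon_0}{2}\,p_{j+1}\le e^{\eta_0}(5\epsilon\,p_j+p_{\mathcal B})\qquad(j\ge3bm/4).$$
Thus $p_{j+1}\le p_j/2+Cp_{\mathcal B}$, and
$$\Pr(k_J\ge bm\mid\text{frame},J)\le C2^{-bm/4}+CNp_{\mathcal B}.$$
Substituting in (9) and averaging proves the proposition. ∎

### D. The Tilted Erasure Pattern

We would like to tilt by $e^{\theta(a-s)}$, but a single move may change $a-s$ greatly. We use instead
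$$F=\max_T\Bigl\{\operatorname{val}(T)-\frac1K\bigl(|\Gamma_{t_0}\setminus T|-\epsilon_1N\bigr)^+\Bigr\}.\tag{11}$$
This changes by at most three under a move. Also,
$$F\le k\ \text{ always},\qquad F\ge a-s\ \text{ on }\mathcal G.\tag{12}$$
Define
$$Z_G(\theta)=\mathbf E_\delta[e^{\theta F}\mid G],\qquad d\nu_\theta=\frac{e^{\theta F}}{Z_G(\theta)}\,d\mathbf P_\delta .$$
The graph remains uniform under $\nu_\theta$. Choose $\theta_0\le c_0$ and $\Delta$ so that $\nu_\theta$ is $\eta_0$-smooth, and Lemma 4 applies, whenever $|\theta|\le\theta_0$ and $|\delta-\delta^*|<\Delta$.

**Proposition 2.** The following hold under $\nu_\theta$.

1. W.h.p., $|F-(a-s)|\le\sqrt N$.
2. The mean of $F/N$ tends to $\Lambda_\delta'(\theta)$.
3. For every bounded function $g$ of a fixed-radius neighborhood of an edge in $G$,
$$\frac1{lN}\sum_{e\text{ in the core}}g(e)\ \to\ \mathbb E\Bigl[g\,\frac{q\mathsf x\mathsf y}{1+(q-1)\mathsf x\mathsf y}\Bigr]$$
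in probability. On the right, $g,\mathsf x,\mathsf y$ are evaluated at the root edge of the random tree.

*Proof. Step 1: the maximizer in (11).* Assume $\mathcal G$, and let $T$ be a maximizer. Its penalty is at most $\operatorname{def}-(a-s)\le2\epsilon'N$. Therefore $|\Gamma\setminus T|\le2\epsilon_1N$.

Each erased variable outside the core is recovered by its own check outside $\Gamma$. Hence $\operatorname{val}(T\cap\Gamma)\ge\operatorname{val}(T)$.

Starting from $T\cap\Gamma$, repeat the following step: if a core variable has exactly one edge leaving the current set, add the check on that edge. This never lowers the value. For the final set $\bar T$, the difference $\Gamma\setminus\bar T$ is closed in the core. By (7), w.h.p. it has at most $\sqrt N$ elements.

Thus $\bar T$ is a maximizer with zero penalty, and the penalty stays zero after any bounded number of moves. An erased variable with all its checks in $\Gamma$ belongs to $S$. Hence $F=\operatorname{val}(\bar T)\le a-s+\sqrt N$, proving part 1.

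*Step 2: the effect of one erasure.* Let $v$ be a uniform variable, and put
$$I_v=F(\mathcal E\cup v)-F(\mathcal E\setminus v).$$
By (S3), the laws of $(G,\mathcal E\cup v,v)$ and $(G,\mathcal E\setminus v,v)$ have bounded densities relative to that of $(G,\mathcal E,v)$. Step 1 therefore applies w.h.p. to both patterns. Evaluating each pattern at the maximizer of the other gives $I_v\in\{0,1\}$. It also gives $I_v=0$ if $v$ is outside the core of $\mathcal E\cup v$.

Every fixed neighborhood of $v$ is w.h.p. a tree, which we root at $v$. Call a check *supported* if it is a core check of $\mathcal E\setminus v$, or if it has an erased child all of whose children are supported. Only finite derivations are allowed.

Suppose all checks of $v$ are supported by derivations of bounded depth. Adding the variables of these derivations and $v$ to the core of $\mathcal E\setminus v$ produces a stopping set. So $v$ is in the core of $\mathcal E\cup v$.

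By the bounded density, the derivations w.h.p. avoid the small set $\Gamma\setminus\bar T$ belonging to $\mathcal E\setminus v$. Add their checks to $\bar T$. Each new check brings one new erased variable, and $v$ is counted in addition. Hence $I_v=1$.

*Step 3: the local limit.* Sample the erasures sequentially using independent uniform random variables. By (S3), this gives
$$\mathcal E_-\subseteq\mathcal E\subseteq\mathcal E_+,$$
where the states in $(\mathcal E_-,\mathcal E_+)$ are i.i.d. across variables, are independent of $G$, and have erasure probabilities $\delta_\pm$.

Pass to a subsequence along which the neighborhood of $v$ converges in distribution, together with these patterns, the core indicators and $I_v$. The limit is the random tree of the ensemble, with marks. A node *sends an erasure* if iterative decoding in its subtree never determines the bit on the edge to its parent.

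We claim that, almost surely, every check that sends an erasure is supported.

First suppose that it sends an erasure under $\mathcal E_-$. If two of its children do so, it belongs to $\Gamma_t(\mathcal E_-\setminus v)$ for every $t$. By Lemma 1 and the bounded density, it is then a core check of $\mathcal E_-\setminus v$, and hence of $\mathcal E\setminus v$. If exactly one child sends an erasure, continue to the children of that variable. This exploration is a branching process of mean
$$\delta_-\lambda'(y_{\delta_-})\rho'(1-x_{\delta_-})<1.$$
It terminates, so the check is supported.

Now suppose that an unsupported check sends an erasure under $\mathcal E$. It has a child that sends an erasure, and this child has an unsupported child that sends an erasure. Continuing gives an infinite path with two properties:

- its variables lie in $\mathcal E_+$, and their other children send erasures under $\mathcal E_+$;
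- the other children of its checks send no erasure under $\mathcal E_-$.

The expected number of such paths with $t$ variables is
$$\bigl[\delta_+\lambda'(y_{\delta_+})\rho'(1-x_{\delta_-})\bigr]^t,$$
which tends to zero for small $\eta_0$. This proves the claim.

Let $\pi_v$ indicate that all checks of $v$ send it erasures. If $\pi_v=0$, then $v$ is recovered within a finite neighborhood. If $\pi_v=1$, Step 2 and the claim apply. Therefore, in the limit, $I_v=\pi_v$, and $v$ is in the core exactly when it is erased and $\pi_v=1$. Since degrees are bounded, this holds at every variable, also when the root is a check or an edge.

*Step 4: identifying the limit.* Given the tree and all other erasures, the odds that $v$ is erased are
$$q^{\pi_v}\,\delta/(1-\delta).$$
These positive single-site odds determine the conditional law in any finite ball. Take a ball whose boundary consists of checks, and delete the boundary checks that send erasures. In the remaining finite tree, erasing $v$ raises the nullity by $\pi_v$. The conditional law is thus the product law weighted by $q^{\text{nullity}}$.

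This law is computed by (5). To see this, weight each subtree by $q$ raised to its nullity with the bit on its parent edge set to zero. A variable contributes no additional nullity. A check receiving $j$ erasures contributes $(j-1)^+$, so the weights for sending no erasure and an erasure are $B$ and $(A-B)/q$.

The boundary messages are at most one. They are at least the messages for $\mathcal E_-$, which are i.i.d. with mean $y_{\delta_-}$ and independent of the tree above them. By monotonicity and Lemma 4, the messages at the root converge, as the ball grows, to the limits used in (6).

At a root edge, the nullity gains one exactly when both directions carry erasures, that is, when the edge is in the core. This event has conditional probability $q\mathsf x\mathsf y/(1+(q-1)\mathsf x\mathsf y)$.

Likewise, the $\theta$-derivatives of the three logarithms in (6), at fixed messages, are the conditional expectations of:

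- the core indicator of a variable;
- the number of core edges at a check, minus its core indicator;
- the core indicator of an edge.

The edge counts cancel. By Lemma 4, the mean of $(a-s)/N$ tends to $\Lambda_\delta'(\theta)$, which proves part 2.

Finally, apply the same argument to two independently chosen edges. Their balls are conditionally independent given the boundary messages, and the effect of those messages vanishes. This gives convergence of the first two moments in part 3. ∎

We now integrate the local limit, as is done for the Ising model in [10]. The derivative of $\mathbb E\ln Z_G(\theta)$ is the mean of $F$ under $\nu_\theta$. Proposition 2 and Azuma's inequality give
$$\frac1N\ln Z_G(\theta)\to\Lambda_\delta(\theta)\quad\text{in probability}.\tag{13}$$
In particular, $\Lambda_\delta$ is convex. Since it is differentiable, Chernoff's bound conditional on $G$ gives
$$F/N\to\Lambda_\delta'(\theta)\quad\text{in }\nu_\theta\text{-probability},\qquad|\theta|<\theta_0.\tag{14}$$

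### E. Proof of Theorem 1

We have $\Lambda_\delta(0)=0$ and $\Lambda_\delta'(0)=u(\delta)$. Changing the erasure probability to a nearby $\delta'$ and applying Jensen's inequality gives
$$\Lambda_{\delta^*}(\theta)\ge\theta u(\delta')-D_{\rm KL}(\delta'\|\delta^*).\tag{15}$$
By (3), it follows that $\Lambda_{\delta^*}(\pm\theta_0)>0$. After decreasing $\Delta$, all minimizers of $\Lambda_\delta$ are therefore interior and have the sign of $\delta^*-\delta$. Moreover, $0<E(\delta)<c_1/2$.

By (4), we may assume that $G\in\mathcal C^{\gamma_0}$. Then no nonzero codeword has weight at most $\epsilon n$. Consequently, on $\mathcal G$, decoding fails exactly when $\mathcal F$ occurs.

*The case $\delta<\delta^*$.* Let $\theta>0$ be a minimizer. By (12),
$$\mathbb E\,\frac{\mathbf P_\delta(\mathcal F\cap\mathcal G\mid G)}{Z_G(\theta)}=\mathbb E_{\nu_\theta}\bigl[\mathbf 1_{\mathcal F\cap\mathcal G}\,e^{-\theta F}\bigr]\le\mathbb E_{\nu_\theta}\bigl[\mathbf 1_{\mathcal F}\,e^{\theta(s-a)}\bigr].$$
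Divide the positive values of $s-a$ into intervals of length $\zeta N$. Since $\theta\le c_0$, Proposition 1 bounds the last expression by $C(\zeta)e^{\theta\zeta N}$ for every $\zeta>0$. Markov's inequality, (8) and (13) then show that w.h.p.
$$P_e^G\le e^{-N(E(\delta)-o(1))}.$$

For the reverse inequality, take $\theta$ slightly above the largest minimizer, so that $\Lambda_\delta'(\theta)>0$. By (12) and (14), decoding fails w.h.p. under $\nu_\theta$. Since $G$ is uniform under this law, undoing the tilt shows that w.h.p.
$$P_e^G\ge\exp\bigl(N[\Lambda_\delta(\theta)-\theta\Lambda_\delta'(\theta)-o(1)]\bigr).\tag{16}$$
Now let $\theta$ decrease to the minimizer.

*The case $\delta>\delta^*$.* Success implies $F\le0$. Hence $1-P_e^G\le Z_G(\theta)$ for $\theta\le0$, which gives the upper bound.

Take $\theta$ slightly below the smallest minimizer. Under $\nu_\theta$, the ratio $(s-a)/N$ tends to a positive constant. By Proposition 1, $\mathcal G\setminus\mathcal F$ holds w.h.p. Thus (16) holds with $1-P_e^G$ on the left, and we let $\theta$ increase to the minimizer. ∎

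### F. Proof of Theorem 2

The idea is that, when a typical code fails, the two sides of a core edge are correlated. Rematching the core removes this correlation and produces exponentially more failing configurations.

We first show that both limit laws in (5) have at least two positive values in their supports. Both have positive mean, and all limit messages are below one.

If $\mathsf x$ has only one positive value, then so does $\mathsf y$, and the variable degree is constant. If $\mathsf y$ has only one positive value, then so does $\mathsf x$, and the number of positive inputs to a check can take only one positive value. Some check degree is at least three, so this forces $\mathsf x>0$ almost surely and a constant check degree. In either case the ensemble is regular.

Let $\theta_1>0$ be the largest minimizer of $\Lambda_\delta$. By Proposition 2, the law of $(\mathsf x,\mathsf y)$ on core edges is the product law reweighted by
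$$h(x,y)=\frac{xy}{1+(q-1)xy}.$$
For $q>1$, $x>x'>0$ and $y>y'>0$, we have
$$h(x,y)h(x',y')<h(x,y')h(x',y).$$
Symmetrizing over two independent samples shows that the covariance under the reweighted law is strictly negative.

Run $t$ iterations of (5) on $G$ with parameter $\theta_1$. Let $Q$ be the empirical covariance of the two messages over the core edges. By Proposition 2 and Lemma 4, we can fix $t$ and $c_3>0$ so that $Q\le-c_3$ w.h.p. under $\nu_\theta$, for every $\theta$ close to $\theta_1$.

Under $\mathbf P_\delta$, condition on any frame with $n\ge lx^*y^*N/2$. The two sockets of a uniform core edge are independent and uniform. Their bounded-depth explorations can be coupled to independent explorations with error $O(1/N)$. Applying Azuma's inequality to the three sums that define $Q$ gives
$$\mathbf P_\delta(Q\le-c_3\mid\text{frame})\le e^{-c_4N}.\tag{17}$$

Take $\theta>\theta_1$ close enough to $\theta_1$ that the event
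$$\mathcal A=\Bigl\{a>s,\ \ n\ge lx^*y^*N/2,\ \ Q\le-c_3,\ \ \frac{d\nu_\theta}{d\mathbf P_\delta}\le e^{N(E(\delta)+c_4/2)}\Bigr\}$$
has $\nu_\theta$-probability tending to one. Sample from $\nu_\theta$, and rematch the core uniformly to obtain $G'$.

We check that $G'$ is likely to be expurgated. Each of its edges comes from the uniform graph $G$ or from the rematching. Hence, for $w\le cN$, the probability that $\mathcal A$ holds and $G'$ contains $w$ prescribed edges is at most $(C/N)^w$, with constants independent of $\delta$.

The bound of Lemma 2 therefore applies with an extra factor $C^w$. As $L_2=0$, we may take $\beta_1$ arbitrarily small. For some $\gamma_1>0$ depending only on the ensemble, we obtain
$$\Pr(\mathcal A,\ G'\in\mathcal C^{\gamma_1})\ge1/2.$$

The original and the new matching are independent given the frame. Undoing the tilt and using (17) yields
$$\frac12\le e^{N(E(\delta)+c_4/2)}\,e^{-c_4N}\,\mathbf P_\delta(a>s,\ G\in\mathcal C^{\gamma_1}).$$
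Since $a>s$ implies failure and $\mathcal C^{\gamma_1}\subseteq\mathcal C^\gamma$, the limit superior in Theorem 2 is at most $E(\delta)-c_4/2$. ∎

## IV. Numerical Results

The leading behavior of the exponent has a closed form. Let $(x_2,y_2)$ be the unique solution with $y^{*2}\le y_2\le y^*$ of
$$x_2=\delta^{*2}\lambda(y_2),\qquad y_2=2y^*-1+\rho(1-2x^*+x_2),\tag{18}$$
and put
$$V=\frac lr\bigl[1-R(1-2x^*+x_2)\bigr]-\delta^{*2}L(y_2)-lx_2(1-y_2)-2l(x^*-x_2)(1-y^*).$$
Appendix C shows that $V>0$ and
$$E(\delta)=\frac{L(y^*)^2}{2V}(\delta-\delta^*)^2+O(|\delta-\delta^*|^3).\tag{19}$$

There is a simple sufficient test for Condition (A). Suppose that $L_2=0$, that $l<r$, and that
$$\delta(x)=\frac{x}{\lambda(1-\rho(1-x))}$$
has exactly one critical point in $(0,1)$. Along this curve of fixed points, the potential has derivative $L(y)\delta'(x)$. It decreases from zero and then increases to $1-l/r>0$. Its zero lies on the increasing branch, where $\kappa<1$. At that erasure probability there is just one other positive fixed point, and it is smaller. Hence (A) holds.

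The following rounded values, for two ensembles of design rate $1/2$, are for illustration only.

| $L(x)$ | $R(x)$ | $\delta^*$ | $V$ | coefficient in (19) |
|---|---|---|---|---|
| $x^3$ | $x^6$ | 0.4882 | 0.183 | 1.90 |
| $(3x^3+x^7)/4$ | $x^8$ | 0.4977 | 0.232 | 1.98 |

## V. Conclusion and Further Research

Under Condition (A), we have determined the ML error and correct-decoding exponents of typical expurgated LDPC codes near the BEC threshold. For irregular ensembles with variable degrees at least three, the expurgated average of Theorem 2 is still dominated by exponentially rare codes.

Further research could determine how far from the threshold the formula remains exact. Iterative decoding of irregular codes requires another idea, since at its threshold the branching processes in Proposition 2 become critical.

## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* For fixed $t$, the degree counts of the graph on $S_t$ concentrate exponentially around their values on the computation tree. As $t\to\infty$, these values tend to those in the lemma, and the density of degree-one checks tends to zero. Given its sockets, this graph is uniformly matched.

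Continue decoding one variable at a time, exposing edges as they are removed. Each step uses one degree-one check. During the first $\epsilon N$ steps, the expected number of new degree-one checks per step is at most
$$\frac{y_\delta\lambda'(y_\delta)}{\lambda(y_\delta)}\cdot\frac{x_\delta\rho'(1-x_\delta)}{y_\delta}+O(\epsilon)\le1-c,$$
for small $\epsilon$ and large $t$. Take $t$ so large that initially there are at most $c\epsilon N/2$ degree-one checks. By Azuma's inequality, decoding stops within $\epsilon N$ steps, except with exponentially small probability. ∎

*Lemma 2.* Count the left sets and the admissible sets of right sockets by generating functions. For $\sigma_1,\sigma_2\in(0,1]$, the expectation is at most
$$\binom nw^{-1}(\sigma_1\sigma_2)^{-w}\exp\Bigl(\frac n2(\beta_1\sigma_1^2+\beta_2\sigma_2^2)+2^Dn(\sigma_1^3+\sigma_2^3)+Dm\sigma_2\Bigr).$$
Take $\sigma_i^2=w/(\beta_in)$, and use $\binom nw\ge(n-w)^w/w!$ and $w!\le3\sqrt w\,(w/e)^w$. ∎

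## Appendix B: Proof of Lemma 3

We use interpolation with prescribed degrees, as developed in [11], [12]. Set $\delta=\delta^*$, take $q>1$ close to one, and put $\tau=q/2$.

Let $A_{w,m}$ count the subsets of $\mathcal E$ of weight $w$ that violate at most $m$ checks. For $\omega=w/(lN)\in(0,(1-\tau)\delta]$, define $x$ and $y$ by
$$x=\delta\lambda(y),\qquad \omega=(1-\tau)xy .$$
We claim that, uniformly in such $w$ and for $m\le\epsilon'N$,
$$\frac1N\ln\mathbb E\bigl[A_{w,m}\tau^{\operatorname{def}}\bigr]\le(q-1)U_\delta(y)+O\bigl((q-1)^2+\epsilon'\ln(1/\epsilon')\bigr)+o(1).\tag{20}$$

Fix an erased set $X$ of weight $w$ and the set $W$ of check sockets attached to it. Let $N(W)$ be the set of checks meeting $W$. Then
$$\operatorname{def}\ge|X|-|N(W)|+\operatorname{def}',$$
where $\operatorname{def}'$ is the deficiency of $\mathcal E\setminus X$ after the checks $N(W)$ are deleted. Let $n_i$ be the number of degree-$i$ variables outside $X$, and put $n'=lN-w$.

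*Interpolation.* A *stub* is a variable of degree one, erased with probability $x$. Consider any system of variables and stubs attached uniformly to distinct sockets outside $W$. Let $\phi=\ln\mathbb E\,\tau^{\operatorname{def}'}$.

A new erased variable raises the deficiency exactly when each of its checks is deleted or is covered by every maximum matching. Take the fraction of unused sockets at such checks, and let $Y$ be its mean under the law weighted by $\tau^{\operatorname{def}'}$.

Adding a stub changes $\phi$ by $\ln(1-(1-\tau)xY)$. By Jensen's inequality, adding a variable of degree $i$ changes it by at most
$$\ln(1-(1-\tau)\delta Y^i)+o(1),$$
provided the number of unused sockets tends to infinity.

For $t\in[0,1]$, let the numbers of degree-$i$ variables and of stubs be independent Poisson variables with means
$$t(1-N^{-1/3})n_i\qquad\text{and}\qquad(1-t)(1-N^{-1/3})n'.$$
At least $cN^{2/3}$ sockets remain unused, except with superpolynomially small probability. Set $\phi=0$ for infeasible counts.

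Differentiate the mean of $\phi$ in $t$ and integrate. Each node changes $\phi$ by at most $\ln2$, so the endpoints are within $o(N)$ of the all-stub system and of the original system. Hence
$$\phi_{\rm original}\le\phi_{\rm stubs}+\max_{Y\in[0,1]}\Bigl\{\sum_in_i\ln(1-(1-\tau)\delta Y^i)-n'\ln(1-(1-\tau)xY)\Bigr\}+o(N).$$

*Summation over $W$.* In the all-stub system, $\operatorname{def}'-|N(W)|$ equals the number of erased stubs minus the number of checks meeting $W$ or an erased stub. Give each socket of $W$ the weight $\tau x$. A check of degree $j$ with an even number of sockets in $W$ then has total weight
$$\frac1\tau\Bigl[\frac{(1+(q-1)x)^j+(1-x)^j}{2}-(1-x)^j\Bigr]+(1-x)^j=z_q(x,\dots,x)=:z_j .$$
Allowing up to $\epsilon'N$ odd checks costs a factor $e^{O(\epsilon'\ln(1/\epsilon'))N}$. Apart from this factor, the sum over $W$ is at most $(\tau x)^{-w}\prod_jz_j^{R_jlN/r}$. Each $W$ has probability $\binom{lN}{w}^{-1}$.

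*Summation over $X$.* There are polynomially many profiles $(n_i)$. For each profile and each $Y$, the binomial theorem and $1+t\le e^t$ give
$$(\tau\delta)^{|X|}\prod_i\binom{L_iN}{n_i}(1-(1-\tau)\delta Y^i)^{n_i}\le y^{-w}\exp\bigl(N\delta[\tau L(y)-(1-\tau)L(Y)]\bigr).$$
It remains to maximize
$$-(1-\tau)\delta L(Y)-l(1-\omega)\ln(1-(1-\tau)xY).$$
Its derivative has the sign of
$$\lambda(y)(1-\omega)-\lambda(Y)(1-(1-\tau)xY).$$
The subtracted term is increasing, because $\lambda(Y)/Y$ is nondecreasing and $(1-\tau)x<1/2$. So the maximum is at $Y=y$.

Collecting terms, the exponent is at most
$$(q-1)\delta L(y)+l(1-\tau)xy\ln\frac{1-\tau}{\tau}+\frac lr\sum_jR_j\ln z_j,$$
apart from the error terms already noted. Expanding at $q=1$ gives (20).

*The bound on the deficiency.* A uniform codeword in $\mathcal E$ has mean weight at most $n/2$. At least a fraction $1/(n+1)$ of these codewords therefore have weight at most $n/2$, and
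$$q^{\operatorname{def}}\le2^k\tau^{\operatorname{def}}\le(n+1)\sum_{w\le n/2}A_{w,0}\,\tau^{\operatorname{def}}.$$
By Lemma 1 and $x^*y^*<\delta$, all the positive weights in this sum are in the range of (20), except with exponentially small probability. Since $U_\delta\le0$, Markov's inequality gives
$$\mathbf P_\delta(\operatorname{def}>\epsilon'N)\le e^{-cN}+\exp\bigl(N[O((q-1)^2)-\epsilon'\ln q+o(1)]\bigr).$$
This is exponentially small for $q$ sufficiently close to one.

*The gap in the weights.* For $\omega$ in a fixed compact subinterval of $(0,x^*y^*/2)$ and $q$ close to one, $U_\delta(y)$ is bounded above by a negative constant. On $\{\operatorname{def}\le\epsilon'N\}$ we have $\tau^{\operatorname{def}}\ge2^{-\epsilon'N}$. Choose $q$ first and then $\epsilon'$ small. By (20), sets of these weights that violate at most $\epsilon'N$ checks occur with exponentially small probability. Lemma 1 converts the endpoints of the interval into $\epsilon n$ and $(1/2-\epsilon)n$. ∎

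## Appendix C: Properties of the Recursion

*Proof of Lemma 4.* The map $\psi(x)=(1-x)/(1+(q-1)x)$ is a decreasing involution of $[0,1]$, and $f_q=\psi(\prod_i\psi(x_i))$. Hence
$$|f_q-f_1|\le C|\theta|,\qquad 0\le\frac{\partial f_q}{\partial x_j}\le(1+C|\theta|)\prod_{i\ne j}(1-x_i).$$
The means of the messages therefore follow density evolution at $\delta^*$, with an error $O(|\theta|+|\delta-\delta^*|)$ per step. The fixed point $y^*$ is the largest one and is stable. So the means, started from one or from near $y^*$, enter a small neighborhood of $y^*$ and stay there.

Run two recursions on the same tree, with parameters $(\delta,\theta)$ and $(\delta',\theta')$. Let $d_t$ be the $L^1$ distance between their check messages. Replace the inputs one at a time and use independence of the subtrees. For large $t$ this gives
$$d_{t+1}\le\frac{1+\kappa}{2}\,d_t+C\bigl(|\delta-\delta'|+|\theta-\theta'|\bigr),$$
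which proves parts 1 and 2.

Expression (6) is a polynomial in the two message laws, with smooth kernels. Its first variation in each law vanishes at a fixed point of (5). For the law of $\mathsf y$ this is immediate. For the law of $\mathsf x$ it follows from
$$z_q(x,x_1,\dots,x_j)=z_q(x_1,\dots,x_j)\bigl(1+(q-1)x\,f_q(x_1,\dots,x_j)\bigr).$$
The remaining terms contain two differences of laws in independent arguments. By part 2 they are $O(|\theta-\theta'|^2)$, which proves part 3. ∎

*Proof of (19).* At $(\delta^*,0)$, the second moments of the messages satisfy (18). The map for $y_2$ in (18) has derivative at most $\delta^*\kappa<1$ on $[y^{*2},y^*]$, so the solution is unique.

Expand (6) in powers of $q-1$ at fixed message laws. The linear coefficient is
$$\delta L(\bar y)+l\bar x(1-\bar y)-\frac lr\bigl(1-R(1-\bar x)\bigr),$$
where $\bar x,\bar y$ are the means. It is stationary at $(x_\delta,y_\delta)$, so by Lemma 4 it equals $u(\delta)+O(\theta^2)$. Twice the quadratic coefficient is
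$$l\,\mathbb E\mathsf x^2\,\mathbb E\mathsf y^2-\delta^2L(\mathbb E\mathsf y^2)+\frac lr\,\mathbb E\Bigl[1-\sum_i\mathsf x_i^2-2B\sum_i\mathsf x_i-B^2\Bigr],$$
which equals $V$ at $(\delta^*,0)$. Thus
$$\Lambda_\delta(\theta)=\theta u(\delta)+\tfrac12V\theta^2+O\bigl(|\theta|^3+\theta^2|\delta-\delta^*|\bigr).$$
Optimizing (15) gives $V\ge\delta^*(1-\delta^*)L(y^*)^2>0$. Minimizing the convex function $\Lambda_\delta$ and using (3) proves (19). ∎
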